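# Worst-Case Limits of LMI Observer Design for Lipschitz Nonlinear Systems via the Distance to Undetectability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbaszadeh and Marquez maximize the admissible Lipschitz constant of an observer through an LMI. We determine how far its optimum $\gamma^*$ can be improved in the worst case. Consider systems of all dimensions with $\|A\|,\|C\|\le1$ and distance to undetectability at least $\delta$. As $\delta\to0$, the worst value of $\gamma^*$ is $\exp(-2\kappa/\delta^2+O(1/\delta))$, where $\kappa\approx0.449$ is the maximum of a Green potential of the half-disc. A constant gain always tolerates a Lipschitz constant $\exp(-\kappa/\delta^2-O(1/\delta))$. For disturbance matrices of norm at most one, the same gain has $H_\infty$ cost $\exp(\kappa/\delta^2+O(1/\delta))$. A single-output example shows that both exponents are optimal. For the $H_\infty$ cost this holds among all causal estimators. For the Lipschitz constant, with input-dependent nonlinearities allowed, it holds among finite-order observers built from linear blocks and copies of the nonlinearity, with gains depending on time and the current input. We also show that, for every pair $(A,C)$ with $\ker C\ne\{0\}$, these observers cannot exceed $91\sqrt{\|A\|\gamma^*\dim\ker C}$. The results extend to any fixed decay rate.

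## 1. Introduction

Observer design for Lipschitz systems goes back to Thau [2], whose test compares the Lipschitz constant with the solution of a Lyapunov equation. Raghavan and Hedrick [3] computed gains from a Riccati equation. Rajamani [4] related stability of the error to an $H_\infty$ norm, and Pertew, Marquez and Zhao [5] extended this approach to dynamic gains. Abbaszadeh and Marquez [1] turned Thau's test into an LMI that maximizes the admissible Lipschitz constant at a prescribed decay rate, and combined it with disturbance attenuation. Later conditions, such as [6], exploit the structure of the nonlinearity. These results give designs or certificates. They do not say how much an observer with a different structure, or with no quadratic certificate, could gain.

A natural scale for this question is the distance from $(A,C)$ to the undetectable pairs, which is the quantitative form of the Hautus test [7]. Rajamani and Cho [8] proposed comparing the Lipschitz constant with the closely related distance to unobservability, and Aboky, Sallet and Vivalda [9] re-examined that criterion. Gahinet and Laub [10] and He [11] studied the relation of such distances to Riccati equations and condition numbers. Tsiamis et al. [12] bounded discrete-time Riccati solutions exponentially in the controllability index, under a coupling assumption. The closest result free of the dimension that we know is the operator corona theorem of Treil and Wick [13]. Combined with the weight constructed in Section 4, it would give a bound with twice the optimal exponent.

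In this paper we obtain the optimal exponents. For normalized pairs at distance at least $\delta$ from undetectability, the worst-case margin of the LMI in [1] is $e^{-(2\kappa+o(1))/\delta^2}$. It can be raised to $e^{-(\kappa+o(1))/\delta^2}$, and no further within the class of linear observers defined in Section 2. That class allows any finite order, arbitrarily large time-varying gains, and any number of copies of the nonlinearity. It excludes gains that depend on the past of the input, such as Kalman gains. The matching lower bound on disturbance attenuation applies to every causal estimator.

The proofs use Hörmander's $\bar\partial$ estimate [14], a duality argument in the style of Skoda [15], Willems' storage functions [16], and convex Lyapunov functions as in Molchanov and Pyatnitskiy [17]. The extremal example is a truncation of the classical creation operator.

Section 2 states the problem. Section 3 bounds the possible improvement for each pair $(A,C)$. Section 4 constructs an observer whose performance is independent of the dimension, and Section 5 proves that its exponents are optimal. Section 6 gives examples.

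## 2. Preliminaries and Problem Statement

Consider the system
$$\dot x=Ax+\Phi(x,u)+Bw,\qquad y=Cx+Dw,\tag{1}$$
where $x\in\mathbb R^n$, $y\in\mathbb R^p$, and $\Phi$ is globally $\gamma$-Lipschitz in $x$, uniformly in $u$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. The observer of [1] is
$$\dot{\hat x}=A\hat x+\Phi(\hat x,u)+L(y-C\hat x),\qquad e=x-\hat x.\tag{2}$$
Fix a decay rate $\beta\ge0$ and put $A_\beta=A+\beta I$. The letter $c$ denotes positive constants that depend only on $\beta$ and may change from line to line. We compare three quantities.

**The LMI margin.** Let $\gamma^*$ be the supremum of $1/(2\|P\|)$ over $P>0$ and $F$ such that
$$A_\beta^TP+PA_\beta-C^TF^T-FC<-I.\tag{3}$$
This is the optimum in Theorem 3 of [1], or in its Theorem 1 when $\beta=0$. The gain is $L=P^{-1}F$. Suprema over empty sets are taken to be zero.

**The margin of linear observers.** Among the $\gamma$-Lipschitz plants is
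$$\dot x=Ax+ux,\qquad y=Cx,\qquad u(t)\in\mathbb R^{n\times n},\quad\|u(t)\|\le\gamma,\tag{4}$$
with piecewise continuous input. A *linear observer* for (4) is a system
$$\dot\xi=M_1(t,u)\xi+M_2(t,u)y,\qquad \hat x=M_3(t,u)\xi+M_4(t,u)y\tag{5}$$
of any finite order, with locally bounded Borel coefficients. It *has decay rate $\beta$* if $e^{\beta t}|e(t)|$ is bounded for each input and each initial condition $(x(0),\xi(0))$. Let $\gamma_{\rm lin}$ be the supremum of the $\gamma$ for which such an observer exists.

On the plant (4), every finite-order observer assembled from linear blocks and copies of $\Phi$ has the form (5). This includes (2). Thus, for $\gamma>\gamma_{\rm lin}$, one $\gamma$-Lipschitz plant defeats all these observers, even if they are designed for that plant.

**The attenuation level.** An estimator *attains the level $\mu$* if, from zero initial conditions,
$$\int_0^Te^{2\beta t}|e|^2dt\le\mu^2\int_0^Te^{2\beta t}|w|^2dt\qquad\text{for all }w\text{ and }T.$$
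For $\beta=0$ this is the usual $H_\infty$ specification. Let $\mu_{\inf}$ be the infimum of the levels attained by arbitrary causal estimators when $\Phi=0$, $B=I$ and $D=0$.

Let $\Pi=\{s\in\mathbb C:\operatorname{Re}s>-\beta\}$. The distance to undetectability at rate $\beta$ is
$$\delta(A,C)=\inf_{s\in\overline\Pi}\sigma_{\min}\Theta(s),\qquad\Theta(s)=\begin{bmatrix}sI-A\\C\end{bmatrix}.$$
Write $\mathbb D$ for the unit disc and $dS$ for area measure, and define
$$G(s,\lambda)=\log\left|\frac{s+\bar\lambda+2\beta}{s-\lambda}\right|,\qquad g(s)=\frac1\pi\int_{\mathbb D\cap\Pi}G(s,\lambda)\,dS(\lambda),\qquad\kappa=\max_\Pi g.$$
Here $G$ is the Green function of $\Pi$. The triangle inequality gives
$$0\le G(s,\lambda)\le\log\Big(1+\frac{2\min\{\operatorname{Re}s+\beta,\ \operatorname{Re}\lambda+\beta\}}{|s-\lambda|}\Big).\tag{6}$$
Since $\int_{\mathbb D}|s-\lambda|^{-1}dS\le2\pi$, we have $g(s)\le4(\operatorname{Re}s+\beta)$. Also $g\to0$ at infinity, so the maximum $\kappa>0$ is attained.

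A *path* is an absolutely continuous map $z:(-\infty,0]\to\mathbb R^n$ that vanishes for all sufficiently negative $t$ and has $\dot z\in L_2$. Its *forcing* is $w_z=\dot z-A_\beta z$. The path is *hidden* if $Cz\equiv0$. We use the following form of Willems' required supply [16].

**Lemma 1.** *Let $Z\subset\mathbb R^n$ be a subspace, $q$ a quadratic form and $\varepsilon>0$. Suppose that $J(z)=\int_{-\infty}^0q(z,w_z)dt\ge\varepsilon|z(0)|^2$ for every path in $Z$. Then there is a symmetric $P\ge\varepsilon I$ on $Z$ such that*
$$2\zeta^TPv\le q(\zeta,v-A_\beta\zeta)\qquad\text{for all }\zeta,v\in Z.$$

**Proof:** The seminorm $\sqrt J$ satisfies the parallelogram law, and so do its quotients. Hence $V(\zeta)=\inf\{J(z):z(0)=\zeta\}$ is a quadratic form $\zeta^TP\zeta$, with $P\ge\varepsilon I$. Appending a straight segment to a path gives
$$V(\zeta+\tau v)\le V(\zeta)+\int_0^\tau q\big(\zeta+tv,\ v-A_\beta(\zeta+tv)\big)dt.$$
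Subtract $V(\zeta)$, divide by $\tau$ and let $\tau\to0$. $\triangle$

## 3. A Square-Root Bound on the Admissible Lipschitz Constant

In this section $m=\dim\ker C\ge1$, and $a>0$ is any upper bound on $\|A_\beta\|$. We compare both margins with
$$\Lambda=\sup\Big\{|z(0)|^2:\ z\text{ hidden},\ \int_{-\infty}^0|w_z|^2dt=1\Big\}.$$

### 3.1 Hidden Paths and the LMI

**Proposition 1.** *$\gamma^*\ge1/(2m\Lambda)$.*

**Proof:** We may assume $\Lambda<\infty$. Let $[N\ N_\perp]$ be an orthogonal matrix whose first $m$ columns span $\ker C$. Put $A_1=N^TA_\beta N$ and $A_2=N_\perp^TA_\beta N$. Lemma 1, with $Z=\ker C$ and $q(z,w)=|w|^2$, gives $P_0\ge\Lambda^{-1}I$ such that
$$2\zeta^TP_0v\le|v-A_1\zeta|^2+|A_2\zeta|^2\qquad(\zeta,v\in\mathbb R^m).$$
The choice $v=(A_1+P_0)\zeta$ yields $A_1^TP_0+P_0A_1+P_0^2\le A_2^TA_2$. With $Y=P_0^{-1}$, $K=YA_2^T$ and $A_K=A_1-KA_2$, this becomes
$$A_KY+YA_K^T\le-(I+KK^T).$$
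Thus $A_K$ is Hurwitz. Let $Q>0$ solve $A_K^TQ+QA_K=-I$, and put $U=N^T-KN_\perp^T$ and $P=U^TQU$. Then
$$\|P\|\le\operatorname{tr}\big(Q(I+KK^T)\big)\le\operatorname{tr}Y\le m\Lambda.$$
Since $UN=I$ and $UA_\beta N=A_K$, we have $N^T(A_\beta^TP+PA_\beta)N=-I$.

For $\varepsilon>0$, the matrix $P_\varepsilon=(1+\varepsilon)P+\frac{\varepsilon}{4a}I$ is positive definite and satisfies $N^T(A_\beta^TP_\varepsilon+P_\varepsilon A_\beta)N<-I$. By Finsler's lemma, (3) holds for $P_\varepsilon$ and $F=\tau C^T$ with $\tau$ large. Let $\varepsilon\to0$. $\triangle$

### 3.2 The Limit of Linear Observers

**Theorem 1.** *We have $\gamma_{\rm lin}\le64\sqrt{a/\Lambda}$, and consequently*
$$\gamma^*\le\gamma_{\rm lin}\le91\sqrt{m\,a\,\gamma^*}.$$

**Proof:** If (3) holds and $2\gamma\|P\|\le1$, then $e^{2\beta t}e^TPe$ is nonincreasing for (2) and (4). Hence $\gamma^*\le\gamma_{\rm lin}$. By Proposition 1, it remains to prove the first assertion.

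Suppose that (5) has decay rate $\beta$ for some $\gamma>0$. Then $\gamma\le a$. Otherwise the input $u=-A_\beta+(\gamma-a)I$, with $0\ne x(0)\in\ker C$ and $\xi(0)=0$, would give $\hat x\equiv0$ and unbounded $e^{\beta t}x(t)$.

Assume for a contradiction that $\gamma^2\Lambda>4096a$, and put $h=1/(16a)$. There is a hidden path $z_*$ with $\int|w_{z_*}|^2=1$ for which $\ell=|z_*(0)|$ satisfies
$$\gamma\ell\sqrt h\ge16,\qquad\text{and hence}\qquad\ell\ge256\sqrt h.\tag{7}$$
Variation of constants and the second inequality give
$$|z_*(t)-z_*(0)|\le(e^{1/8}-1)\ell+e^{1/8}\sqrt{2h}\le0.15\,\ell\qquad(-2h\le t\le0).\tag{8}$$

*Step 1: convex Lyapunov functions.* Start (4)–(5) at time $kh$ from $x=e^{(\gamma/2-\beta)kh}\zeta$ and $\xi=0$. Let $V_k(\zeta)$ be the supremum of $e^{\beta t}|e(t)|$ over all $t\ge kh$ and all admissible inputs. By linearity, $V_k$ is a supremum of seminorms. Taking $t=kh$ gives
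$$V_k(\zeta)\ge e^{\gamma kh/2}|\zeta|\qquad(\zeta\in\ker C).\tag{9}$$

Some $V_{k_0}$ is finite everywhere. Suppose not, and let $\mathcal E(t)$ be the linear map $(x(0),\xi(0))\mapsto e^{\beta t}e(t)$. Transition matrices are invertible, so any input on $[0,kh)$ has a continuation that makes $\|\mathcal E(t)\|$ as large as we wish at some $t\ge kh$. Repeating this at later and later times produces one input with $\sup_t\|\mathcal E(t)\|=\infty$. Some basis initial condition then violates the decay rate.

Call a $C^1$ curve $z:[-h,0]\to\ker C$ *sustainable* if $w_z\equiv0$, or if $z$ never vanishes and $|w_z|\le\frac\gamma2|z|$. Shift such a curve to $[kh,(k+1)h]$ and apply the admissible input $u=\frac\gamma2I+w_zz^T/|z|^2$, omitting the last term if $w_z\equiv0$. Then $x=e^{(\gamma/2-\beta)t}z$ solves (4) with $y=0$, so $\xi$ stays at zero. Therefore
$$V_{k+1}(z(0))\le V_k(z(-h))\qquad\text{for sustainable }z.\tag{10}$$

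*Step 2: a nonincreasing sequence.* Choose $T$ so that $z_*$ vanishes before $-T$, and let $\mathcal Z$ be the space of hidden paths that vanish before $-T$. For $z\in\mathcal Z$ define
$$\bar z(t)=\frac1h\int_{t-h}^tz,\qquad z^-(t)=z(t-h),\qquad E(z)=\int_{-h}^0|w_z|^2+2\int_{-\infty}^{-h}|w_z|^2.$$
Note that $z^-\in\mathcal Z$ and that its average at time $0$ is $\bar z(-h)$. Let $b_k$ be the least constant such that $V_k(\bar z(0))\le b_kE(z)^{1/2}$ on $\mathcal Z$. Since $T$ is fixed, $b_{k_0}<\infty$. We claim that $b_{k+1}\le b_k$.

Take $z\in\mathcal Z$ and put $\theta^2=\int_{-2h}^0|w_z|^2$. Then $E(z^-)=E(z)-\theta^2$. On $[-h,0]$, the Cauchy–Schwarz inequality and (7) give
$$|w_{\bar z}|\le\theta/\sqrt h\le\gamma\ell\theta/16.$$
If $|\bar z|\ge\ell\theta/4$ throughout $[-h,0]$, then $\bar z$ is sustainable. In this case (10) gives $V_{k+1}(\bar z(0))\le b_kE(z^-)^{1/2}\le b_kE(z)^{1/2}$.

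Otherwise $\theta>0$ and $|\bar z|<\ell\theta/4$ at some point of the interval. Throughout the interval we then have
$$|\bar z|\le e^{1/16}\big(\ell\theta/4+\theta\sqrt h\big)\le0.3\,\ell\theta.$$
Put $z_\pm=z\pm\theta z_*/\sqrt2$. By (8), $|\bar z_*|\ge0.85\,\ell$ on $[-h,0]$. Hence
$$|\bar z_\pm|\ge0.3\,\ell\theta,\qquad|w_{\bar z_\pm}|\le2\theta/\sqrt h\le\gamma\ell\theta/8,$$
and both $\bar z_+$ and $\bar z_-$ are sustainable. Convexity of $V_{k+1}$, (10), and the parallelogram law for $E$ now give
$$V_{k+1}(\bar z(0))\le\frac{b_k}2\sum_\pm E(z_\pm^-)^{1/2}\le b_k\Big(E(z^-)+\frac{\theta^2}2E(z_*^-)\Big)^{1/2}\le b_kE(z)^{1/2},$$
because $E(z_*^-)\le2$. This proves the claim.

The sequence $b_k$ is therefore bounded for $k\ge k_0$. But (9), applied to $\bar z_*(0)\ne0$, shows that $b_k\to\infty$. This is the required contradiction. $\triangle$

**Remark 1.** The bound also applies to smooth nonlinear observers that rest at the origin. Suppose the right-hand sides in (5) are replaced by continuous functions that are $C^1$ in $(\xi,y)$ and vanish at $(\xi,y)=0$. Suppose also that, for each input, $e^{\beta t}|e(t)|$ is at most a constant times $|(x(0),\xi(0))|$ for small initial conditions. Differentiating with respect to the initial condition gives a linear observer with decay rate $\beta$.

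## 4. A Dimension-Free Robust $H_\infty$ Observer

We now assume $\|A\|,\|C\|\le1$, which can be arranged by rescaling time and the output. The proof uses Hörmander's theorem in one variable.

**Lemma 2 [14].** *Let $\Omega\subset\mathbb C$ be a domain, and let $\varphi\in C^2(\Omega)$ be real with $\nu=\Delta\varphi/4>0$. If $\int_\Omega|f|^2\nu^{-1}e^{-\varphi}dS<\infty$, then $\partial v/\partial\bar s=f$ has a solution with*
$$\int_\Omega|v|^2e^{-\varphi}dS\le\int_\Omega|f|^2\nu^{-1}e^{-\varphi}dS.$$

**Theorem 2.** *There is a constant $c_0$, depending only on $\beta$, with the following property. Let $\|A\|,\|C\|\le1$ and $\delta(A,C)\ge\delta$, where $0<\delta\le1$. Put $\rho=\exp(-\kappa/\delta^2-c_0/\delta)$. Then the Riccati inequality*
$$A_\beta^TP+PA_\beta+P^2+\rho^2I\le C^TC\tag{11}$$
*has a solution $P>0$. Moreover:*

*(i) If $\gamma\le\rho/2$ and $\left\|\begin{bmatrix}B\\D\end{bmatrix}\right\|\le1$, the observer (2) with $L=P^{-1}C^T$ has decay rate $\beta$ when $w=0$, and it attains the level $\mu=2/\rho$.*

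*(ii) $\gamma^*\ge\rho^2/5$.*

**Proof:** We construct a bounded holomorphic left inverse of $\Theta$ and then apply Lemma 1.

*Step 1: a weight.* Put
$$d(s)=\max\{\delta,|s|-1\},\qquad\nu(s)=\frac1{(1-3\delta/4)\,d(s)^2},\qquad\psi(s)=\frac1\pi\int_\Pi G(s,\lambda)\nu(\lambda)\,dS(\lambda).$$
The hypotheses give $\sigma_{\min}\Theta\ge d$ on $\Pi$. We claim that
$$0\le\psi\le\psi_0:=\kappa/\delta^2+c/\delta.\tag{12}$$
Split the integral into three regions.

- The region $|\lambda|<1$ contributes at most $(1+3\delta)\kappa/\delta^2$.
- For $1\le r\le2$, (6) bounds the integral of $G(s,\cdot)$ over $\Pi\cap\{|\lambda|=r\}$ by $c$, uniformly in $s$. So this annulus contributes at most $c\int_1^\infty\max\{\delta,r-1\}^{-2}dr=2c/\delta$.
- For $|\lambda|\ge2$ we have $\nu(\lambda)\le c|\lambda+\beta|^{-2}$. The integral $\int_\Pi G(s,\lambda)|\lambda+\beta|^{-2}dS$ is invariant under dilations of $s$ about $-\beta$. By (6), it is bounded on $|s+\beta|=1$.

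This proves (12). Since $\nu$ is locally Lipschitz, $\psi$ is $C^2$ and $\Delta\psi=-2\nu$.

Let $\eta=\delta^2/4$. On the larger half-plane $\Omega=\Pi-\eta$, put $\varphi(s)=-2\psi(s+\eta)$. Then $-2\psi_0\le\varphi\le0$ and $\Delta\varphi(s)/4=\nu(s+\eta)$. For $s\in\Omega$ we have $\sigma_{\min}\Theta(s)\ge d(s+\eta)-\eta\ge(1-\delta/4)d(s+\eta)$, and hence
$$\big(\sigma_{\min}\Theta(s)\big)^2-\frac1{\nu(s+\eta)}\ge\frac\delta4\,d(s+\eta)^2\ge\frac{\delta^3}4.\tag{13}$$

*Step 2: a left inverse.* Let $\Omega_R=\Omega\cap\{|s|<R\}$, and let $\mathcal H$ be the space of holomorphic functions in $L_2(\Omega_R,e^{-\varphi}dS)$. Define $\mathcal T:\mathcal H^{n+p}\to\mathcal H^n$ as multiplication by $\Theta(s)^T$.

Since $A$ and $C$ are real, $\mathcal T^*f$ is the orthogonal projection of $\Theta(\bar s)f$ onto $\mathcal H^{n+p}$. Also $\Theta(\bar s)$ and $\Theta(s)$ have the same singular values. The only non-holomorphic term in $\Theta(\bar s)f$ is $\bar sf$, and $\partial(\bar sf)/\partial\bar s=f$. Applying Lemma 2 to each component, and then (13), we obtain
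$$\begin{aligned}\|\mathcal T^*f\|^2&=\|\Theta(\bar s)f\|^2-\operatorname{dist}(\bar sf,\mathcal H^n)^2\\&\ge\int_{\Omega_R}\Big(\big(\sigma_{\min}\Theta(s)\big)^2-\frac1{\nu(s+\eta)}\Big)|f|^2e^{-\varphi}dS\ \ge\ \frac{\delta^3}4\|f\|^2.\end{aligned}$$
Thus $\mathcal T$ has a linear right inverse of norm at most $2\delta^{-3/2}$.

Put $\omega(s)=s+\beta+2$, so that $|\omega|\ge1$ on $\Omega$. For $v\in\mathbb C^n$, the function $\omega^{-2}v$ has norm at most $\sqrt\pi\,e^{\psi_0}|v|$. Apply the right inverse to these functions and transpose. This gives a holomorphic matrix $X_R$ with $X_R\Theta=\omega^{-2}I$. Since $e^{-\varphi}\ge1$, the mean value inequality on discs of radius $\eta$ gives
$$\|X_R(s)\|\le8\,\delta^{-7/2}e^{\psi_0}\qquad(s\in\Pi,\ |s|<R-1).$$
By Montel's theorem, a subsequence converges as $R\to\infty$. Its limit $X_\infty$ satisfies the same identity and bound on $\Pi$.

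With $M=A+(\beta+2)I$, set
$$X=\omega^{-1}(I+\omega^{-1}M)\,[\,I\ \ 0\,]+M^2X_\infty.$$
Since $sI-A=\omega I-M$, we have
$$X\Theta=I,\qquad\sup_\Pi\|X\|\le\Gamma:=c\,\delta^{-7/2}e^{\psi_0}.$$
Choose $c_0$ so that $\rho\le1/(2\Gamma)$ for all $0<\delta\le1$.

*Step 3: the Riccati inequality.* Extend a path $z$ to a compactly supported $H^1$ function on $\mathbb R$. The Laplace transform of $(w_z,Cz)$ is $\Theta(s-\beta)$ times that of $z$. By the Paley–Wiener theorem, $X(s-\beta)$ defines a causal operator on $L_2$ of norm at most $\Gamma$. Hence
$$\int_{-\infty}^0|z|^2\le\Gamma^2I_z,\qquad\text{where }I_z=\int_{-\infty}^0\big(|w_z|^2+|Cz|^2\big).$$
It follows that $I_z-\rho^2\int|z|^2\ge\frac34I_z$, and that
$$|z(0)|^2=2\int_{-\infty}^0z^T(A_\beta z+w_z)\le2\big((1+\beta)\Gamma^2+\Gamma\big)I_z.$$
So Lemma 1 applies with $Z=\mathbb R^n$ and $q(z,w)=|w|^2+|Cz|^2-\rho^2|z|^2$. Taking $v=(A_\beta+P)\zeta$ gives (11).

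*Step 4: the observer.* Let $V=e^TPe$ and $\tilde\Phi=\Phi(x,u)-\Phi(\hat x,u)$. By (11) and $PL=C^T$,
$$\begin{aligned}\dot V+2\beta V&\le-\rho^2|e|^2-|Pe|^2-|Ce|^2+2e^TP(\tilde\Phi+Bw)-2e^TC^TDw\\&\le-\rho^2|e|^2+|\tilde\Phi+Bw|^2+|Dw|^2\\&\le-\tfrac12\rho^2|e|^2+2|w|^2.\end{aligned}$$
Multiplying by $e^{2\beta t}$ and integrating proves (i).

Testing (11) on a top eigenvector of $P$ gives $\|P\|^2-2\|P\|\le1$, so $\|P\|<5/2$. By (11), the pair $(P/\rho^2,\ C^T/\rho^2)$ satisfies (3). This proves (ii). $\triangle$

## 5. Combined Performance in the Worst Case

One family of systems shows that all three exponents in Theorem 2 are optimal. With $e_1,\dots,e_n$ the standard basis, define
$$A_ne_k=\sqrt{k/n}\;e_{k+1}\quad(k<n),\qquad A_ne_n=0,\qquad C_n=e_n^T.$$

**Theorem 3.** *We have $\|A_n\|,\|C_n\|\le1$ and $\delta(A_n,C_n)=n^{-1/2}$. For all sufficiently large $n$, this pair satisfies*
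$$\gamma^*\le c\,n^{3/2}e^{-2\kappa n},\qquad\gamma_{\rm lin}\le c\,n^{5/4}e^{-\kappa n},\qquad\mu_{\inf}\ge c^{-1}n^{-5/4}e^{\kappa n}.$$

**Proof:** Drop the subscript $n$. The norm bounds are clear. Direct computation gives $A^TA+C^TC-AA^T=I/n$, so
$$\Theta(s)^*\Theta(s)=(sI-A)(sI-A)^*+I/n.$$
Hence $\sigma_{\min}\Theta(s)\ge n^{-1/2}$ for all $s$, with equality at $s=0$.

*Step 1: the left kernel.* Let $N=[e_1\ \cdots\ e_{n-1}]$. The matrix $(sI-A)N$ has rank $n-1$. Its left kernel is spanned by the row vector $f(s)$ with entries
$$f_k(s)=\frac{(\sqrt n\,s)^{k-1}}{\sqrt{(k-1)!}},\qquad k=1,\dots,n.$$
Put $W(s)=|s|^2/2$ for $|s|\le1$, and $W(s)=\frac12+\log|s|$ otherwise. Then
$$\frac{e^{2nW(s)}}{3\sqrt n\,(1+|s|)^2}\le|f(s)|^2=\sum_{k=0}^{n-1}\frac{(n|s|^2)^k}{k!}\le e^{2nW(s)}.\tag{14}$$
The upper bound follows from the exponential series. For the lower bound, note that $n^{n-1}/(n-1)!\ge e^n/(3\sqrt n)$ by Stirling's inequality. When $|s|\ge1$, keep only the last term of the sum. When $|s|\le1$, use that $e^{-t}\sum_{k<n}t^k/k!$ is nonincreasing in $t\ge0$, and compare with $t=n$.

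We also have $W(s)=\frac12+\frac1\pi\int_{\mathbb D}\log|s-\lambda|\,dS(\lambda)$. Therefore $W+g$ is harmonic in $\Pi$.

*Step 2: the LMI.* Let $(P,F)$ satisfy (3), and put $L=P^{-1}F$ and $R(s)=(sI-A+LC)^{-1}$. Restricting (3) to $\ker C$ gives $2(1+\beta)\|P\|>1$. Integrating (3) along trajectories gives
$$\int_0^\infty e^{2\beta t}|e^{(A-LC)t}v|^2dt\le\|P\|\,|v|^2.$$
By the Cauchy–Schwarz inequality, $\|R(s)\|\le\sqrt{n\|P\|/2}$ on $\Pi_n=\{\operatorname{Re}s\ge-\beta+1/n\}$.

As in Nikolski's lemma [13, Lemma 0.1], we pass to the holomorphic projection
$$Q(s)=I-(sI-A)NN^TR(s).$$
Since $R(s)(sI-A)N=N$, we have $Q(s)(sI-A)N=0$. So every row of $Q$ is a multiple of $f$. As $f_1=1$, this means that $Q=rf$, where the column $r=Qe_1$ is holomorphic. From $fQ=f$ we obtain $fr=1$. On $\Pi_n$,
$$|r(s)|\,|f(s)|=\|Q(s)\|\le c(1+|s|)\sqrt{n\|P\|}.$$
By (14), it follows that
$$|r(s)|\,e^{nW(s)}\le c\,|s+\beta+1|^2\,n^{3/4}\|P\|^{1/2}.$$

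The function
$$\chi(s)=\log|r(s)|+n\big(W(s)+g(s)\big)-2\log|s+\beta+1|$$
is therefore subharmonic in $\Pi$ and bounded above on $\Pi_n$. On the boundary of $\Pi_n$ we have $ng\le4$. The Phragmén–Lindelöf principle gives
$$\chi\le\log\big(c\,n^{3/4}\|P\|^{1/2}\big)\quad\text{on }\Pi_n.$$
Fix a point $s_0$ with $g(s_0)=\kappa$. It lies in $\Pi_n$ for large $n$. Since $fr=1$, (14) gives $|r(s_0)|\ge e^{-nW(s_0)}$, so $\chi(s_0)\ge\kappa n-c$. Hence $e^{2\kappa n}\le c\,n^{3/2}\|P\|$, which is the bound on $\gamma^*$.

*Step 3: other observers.* The bound on $\gamma_{\rm lin}$ follows from Theorem 1 with $a=1+\beta$.

By Proposition 1, there is a hidden path $z$ with $\int|w_z|^2=1$ and $\ell=|z(0)|\ge c^{-1}n^{-5/4}e^{\kappa n}$. For large $n$ we have $\ell\ge256\sqrt h$, where $h=1/(16a)$. The estimate (8) then applies to $z$ and gives $\int|z|^2\ge\ell^2/c$.

Let $z$ vanish before $-T$. On $[0,T]$, the disturbance $w(t)=e^{-\beta t}w_z(t-T)$ produces $x(t)=e^{-\beta t}z(t-T)$ and $y=0$. An estimator that attains a finite level must return $\hat x=0$ almost everywhere on this output, because $w=0$ also produces it. Thus $e=x$, and $\mu^2\ge\int|z|^2$. $\triangle$

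**Corollary 1.** *Fix $\beta\ge0$. Take the following extrema over pairs of all dimensions with $\|A\|,\|C\|\le1$ and $\delta(A,C)\ge\delta$. As $\delta\to0$,*
$$\inf\gamma^*=e^{-2\kappa/\delta^2+O(1/\delta)},\qquad\inf\gamma_{\rm lin}=e^{-\kappa/\delta^2+O(1/\delta)},\qquad\sup\mu_{\inf}=e^{\kappa/\delta^2+O(1/\delta)}.$$
*The exponent $1/2$ of $\gamma^*$ in Theorem 1 cannot be increased, even with a prefactor $e^{o(m)}$.*

**Proof:** Theorem 2 gives $\gamma^*\ge\rho^2/5$, $\gamma_{\rm lin}\ge\rho/2$ and $\mu_{\inf}\le2/\rho$. Theorem 3 with $n=\lfloor\delta^{-2}\rfloor$ gives the opposite bounds. For $(A_n,C_n)$, the two theorems give $\gamma^*=e^{-2\kappa n+O(\sqrt n)}$ and $\gamma_{\rm lin}=e^{-\kappa n+O(\sqrt n)}$, which proves the last assertion. $\triangle$

**Remark 2.** The single gain of Theorem 2 reaches the optimal worst-case exponents for the Lipschitz constant and the attenuation level together. On this scale, the two objectives of [1] do not compete.

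**Remark 3.** The multiobjective LMIs in Theorem 5 of [1] have scalar variables $\alpha$ and $\xi$. They require that $(P/\alpha,F/\alpha)$ satisfy (3) and that $\|P\|<\xi/2<\alpha$. They are therefore feasible only if $\gamma^*>1/2$. For $(A_n,C_n)$ with $n$ large, they have no solution.

## 6. Illustrative Examples

**Example 1.** We evaluate $\kappa$. For fixed real parts, $G(s,\lambda)$ is even and decreasing in $|\operatorname{Im}(s-\lambda)|$. The vertical sections of $\mathbb D\cap\Pi$ are symmetric intervals, so $g$ attains its maximum on the real axis. By the maximum principle, it does so in $\overline{\mathbb D}$.

For $\beta\ge1$, the disc lies in $\Pi$, and $g(s)=\log|s+2\beta|+(1-|s|^2)/2$ on $\mathbb D$. Hence
$$\kappa=\operatorname{arsinh}\beta+\beta\big(\sqrt{\beta^2+1}-\beta\big).$$
For $\beta=0$, integrating the Fourier series of $G$ gives
$$g(x)=-x^2+\frac4\pi\sum_{k\ \rm odd}\frac{(-1)^{(k-1)/2}\,x^k}{k^2(2-k)}\qquad(0<x<1).$$
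Numerically, the maximum is $\kappa\approx0.449$, at $x\approx0.743$. The worst-case margin is thus about $e^{-0.897/\delta^2}$ for the LMI and $e^{-0.449/\delta^2}$ for the best linear observer.

**Example 2.** The first example of [1] has $\beta=0$ and
$$A=\begin{bmatrix}0&1\\1&-1\end{bmatrix},\qquad C=[\,0\ \ 1\,].$$
The $(1,1)$ entry of (3) reads $2P_{12}<-1$. Since $P>0$, we get $\|P\|>2|P_{12}|>1$, so $\gamma^*\le1/2$. Moreover, the $1$-Lipschitz map $\Phi(x)=(0,-x_1)^T$ makes every point $(x_1,0)$ an equilibrium with zero output. No observer of any kind converges for that plant. The value $1.1933$ reported in [1] therefore cannot be correct. Our comparisons refer to the LMI as stated there, and not to its reported numerical values.

## 7. Conclusions

Among linear observers of any finite order, the Lipschitz margin of [1] can be improved by at most a square root, up to a factor $91\sqrt{\|A_\beta\|\dim\ker C}$, and the exponent is optimal. For normalized systems, the worst-case LMI margin, linear-observer margin and attenuation level are determined by the distance to undetectability, with exact leading constants that do not depend on the dimension. A constant gain attains the last two simultaneously. The attenuation bound holds for all causal estimators. The Lipschitz bound uses an input-dependent nonlinearity, and it does not cover nonsmooth observers or gains that store the past of the input.
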